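\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\boldsymbol{\alpha}}
\renewcommand{\j}{{\bf j}}
\renewcommand{\L}{{\bf L}}
\newcommand{\bb}{{\bf b}}
\newcommand{\n}{{\bf n}}
\newcommand{\B}{{\bf B}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\gs}{\nabla_{\!S}}

\title{Elimination of the magnetic pressure on stellarator coils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Laplace force on a coil winding surface has a normal component, the magnetic pressure, and a tangential component. Robin and Volpe proposed to penalize them separately in stellarator coil optimization. We ask how far the pressure can be reduced on a fixed surface without spoiling the magnetic field, and prove that in integral norms there is no limit. On any real-analytic torus with finitely many planar points, the field of a given current can be reproduced to any accuracy by a smooth current, with the same net currents, whose pressure is arbitrarily close in $L^p$, $p<\infty$, to zero or to any other prescribed function. On a generic smooth torus, the tangential force can at the same time be made uniformly small outside an arbitrarily small patch around a point of negative Gauss curvature. Around a point of positive curvature this is impossible. The proof combines two oscillatory constructions with a unique continuation theorem for the Neumann--Poincar\'e operator.
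\end{abstract}

\section{Introduction}

The loads on the coils of a stellarator grow like the square of the magnetic field, and are one of the main obstacles to high-field designs. The usual first estimate of these loads is the magnetic pressure: a winding that encloses a field $B$ is pushed outward with a force of about $B^2/2\mu_0$ per unit area.

In codes such as {\tt NESCOIL} \cite{Merkel} and {\tt REGCOIL} \cite{Landreman}, the coils are represented by a current-sheet on a fixed Coil Winding Surface (CWS). Robin and Volpe \cite{RV} gave a rigorous definition of the force that the sheet exerts on itself and added it to the objective function. They lowered the peak force in NCSX by 40\%, and its normal component by 20\%. They left separate penalties on the normal and tangential components for future work. Force objectives have since been considered in global winding-surface optimization \cite{Fu} and for filamentary coils \cite{Hurwitz}, and Boozer \cite{Boozer} discussed the two components for currents confined to patches. An older approach balances part of the load by adjusting the pitch of a helical winding \cite{Miura}. On the mathematical side, Gerner \cite{Gerner} proved a density theorem for the fields of surface-currents, with no condition on the force. To our knowledge, the question of which pressures are compatible with a given field has not been raised.

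In the present article we show that, up to arbitrarily small errors, all of them are. Neither the CWS nor the net currents need to change. The classical virial theorem forbids the whole force from being small. We show, however, that on a generic CWS the force can be reduced to a tangential load on one small patch, and that the sign of the Gauss curvature governs where this patch can be placed.

Several ingredients come from elsewhere. The removal of an error by successive corrugations is Nash's idea \cite{Nash}. The passage from unique continuation to approximation is the Lax--Malgrange duality argument, in the form used for nonlocal operators in \cite{GSU}. Unique continuation by means of a branch cut is known as antilocality \cite{SG,Liess,GR}. The operator needed here has variable coefficients and is not elliptic, so we give a full proof. It uses a weighted norm of Nagumo type, as in \cite{Walter}.

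The paper is organized as follows. The two theorems are stated and proved in Section \ref{sec:main}. Their consequences for cost functions are drawn in Section \ref{sec:costs}, and Section \ref{sec:end} lists what remains open.

\section{Magnetic pressure on a surface}\label{sec:main}

\subsection{Normal and tangential components of the Laplace force}

Let $S\subset\R^3$ be a smooth embedded torus, with outward unit normal $\n$. A \emph{current} is a smooth, tangent, divergence-free vector field $\j$ on $S$. In units where $\mu_0=1$, its field is
\[
\B(\j)(y)=\frac1{4\pi}\int_S\j(x)\times\frac{y-x}{|y-x|^3}\,dS(x),\qquad y\notin S.
\]
This field is curl-free, divergence-free, and smooth up to $S$ from each side. Its inner and outer traces satisfy $\B^--\B^+=\al$, where $\al=\n\times\j$. Let $\bar\B=\frac12(\B^++\B^-)$, and let $\bb$ be the tangential part of $\bar\B$. Both $\al$ and $\bb$ are locally gradients on $S$. Up to the choice of units, the Laplace force of \cite{RV} is
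\begin{equation}\label{eq:L}
\L(\j)=\j\times\bar\B=P(\j)\,\n-(\bar\B\cdot\n)\,\al,
\end{equation}
where the \emph{pressure} is
\begin{equation}\label{eq:P}
P(\j)=\al\cdot\bb=\tfrac12\big(|\B^-|^2-|\B^+|^2\big).
\end{equation}
This splitting leads to three questions.
\begin{enumerate}
\item Does the field to be produced impose a lower bound on the pressure?
\item More generally, which pressures are compatible with that field?
\item Where on $S$ can the rest of the force be placed?
\end{enumerate}

\subsection{Notations}

\begin{itemize}
\item $\gs$ is the surface gradient, $v^\perp=\n\times v$, and $\II(v)=v\cdot d\n(v)$ is the second fundamental form, positive on spheres. A point is a \emph{saddle point}, \emph{elliptic} or \emph{planar} if $\II$ is respectively indefinite, definite or zero there. By the Gauss--Bonnet theorem, every torus has saddle points.
\item $|\cdot|_p$ is the norm of $L^p(S)$. Indices and primes carry over from $\j$ to $\al$, $\bb$ and $\bar\B$.
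\item For $\phi\in C^\infty(S)$ we set $\j_\phi=\gs\phi\times\n$, so that $\n\times\j_\phi=\gs\phi$. Two currents have the same net poloidal and toroidal currents $G,I$ if and only if they differ by some $\j_\phi$.
\item The double layer potential is
\[
\D\phi(y)=\int_Sk(x,y)\phi(x)\,dS(x),\qquad k(x,y)=\frac{(x-y)\cdot\n(x)}{4\pi|x-y|^3}.
\]
For $y\in S$ the same integral defines the Neumann--Poincar\'e operator $K\phi$. Classically $\B(\j_\phi)=\nabla\D\phi$, and $K\phi$ is the mean of the two traces of $\D\phi$. Hence
\begin{equation}\label{eq:Pphi}
P(\j+\j_\phi)=(\al+\gs\phi)\cdot(\bb+\gs K\phi).
\end{equation}
\item For a distribution $\psi$ on $S$ and $x\in S\setminus\supp\psi$, we set $K^*\psi(x)=\langle\psi,k(x,\cdot)\rangle$.
\end{itemize}

The operator $K$ is a classical pseudodifferential operator of order $-1$, with principal symbol
\[
\sigma(\xi)=\frac{\II(\xi^\perp)}{4|\xi|^3}.
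\]
See \cite[Eq.~3.2]{MR}, where $\II$ has the opposite sign. Let $\theta$ be a smooth real function without critical points on an open set $U$, and let $a\in C_c^\infty(U)$. The standard expansion on oscillating functions \cite{Hormander} gives, uniformly on $S$ for $|\lambda|\ge1$,
\begin{equation}\label{eq:osc}
\gs K(ae^{i\lambda\theta})=i\,\mathrm{sgn}(\lambda)\,\sigma(\gs\theta)\,ae^{i\lambda\theta}\,\gs\theta+O(|\lambda|^{-1}).
\end{equation}

\subsection{Theorem: prescribing the pressure independently of the field}

\begin{theorem}\label{th:1}
Let $S$ be a real-analytic torus with at most finitely many planar points. Let $\j_0$ be a current, $Z\subset\R^3\setminus S$ a compact set, $1\le p<\infty$, $g\in L^p(S)$ and $\eps>0$. There is a current $\j$, with the same net currents as $\j_0$, such that
\begin{equation}\label{eq:main}
\sup_Z|\B(\j)-\B(\j_0)|<\eps,\qquad |P(\j)-g|_p<\eps .
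\end{equation}
\end{theorem}

\begin{remark}
The hypothesis holds for circular tori. It holds for every embedded CWS given by a finite Fourier series, unless $\II$ vanishes along a whole curve.
\end{remark}

\begin{remark}\label{rmk:infty}
The theorem is false for $p=\infty$. If $I=0$, the tangential part of $\B^+$ has no circulation. It is therefore the gradient of a function on $S$, and vanishes somewhere. At that point $P\ge0$ by Eq.~\ref{eq:P}, so $g=-1$ cannot be approached uniformly.
\end{remark}

\subsubsection{Proof: beginning and general ideas}

We use a small patch $\omega$ near a saddle point as a control. A current in $\omega$ will correct the field on $Z$, and will also adjust $\bb$ so that $\al\cdot\bb\approx g$ outside $\omega$ (Secs.~\ref{sec:outside}--\ref{sec:control}). We have no bound on this control current, and it feels a large pressure itself. So we first show that \emph{any} pressure on $\omega$ can be cancelled with almost no effect elsewhere (Secs.~\ref{sec:corr} and \ref{sec:patch}). The cancellation requires only an open condition on $\bb$ outside $\omega$, which the control can supply.

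Near a saddle point, choose coordinates $(s,t)$ such that $\gs t$ is the direction of negative principal curvature at that point. After shrinking and rescaling the chart,
\[
\II(\gs t)<0<\II(\gs t^\perp)\qquad\text{on }Q=[-6,6]\times[-2,2].
\]
In particular $\sigma(\gs t)>0$ on $Q$. As a subset of $S$, $Q$ can be taken arbitrarily small. We set $\omega=(-1,1)^2$ and
\[
C_+=\{2\le|s|\le3,\ |t|\le1\},\qquad C_-=\{4\le|s|\le5,\ |t|\le1\}.
\]
At each point of $Q$, the set $\{\II<0\}$ consists of two opposite open convex sectors, which do not meet the line $\R\gs t^\perp$. Therefore
\[
\Gamma=\{v:\ \II(v)<0,\ v\cdot\gs t>0\}
\]
is an open convex cone containing $\gs t$. Analyticity of $S$ is not used before Sec.~\ref{sec:ucp}.

\subsubsection{Proof: lowering the pressure by corrugations}\label{sec:corr}

A current that runs back and forth along $\bb$ feels no pressure from $\bb$. It feels only its own pressure, which has the sign of $\II(\bb)$.

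\begin{lemma}\label{lem:corr}
Let $\j$ be a current and $f\ge0$ a smooth function, with $\II(\bb)<0$ on $\supp f$. For every $\delta>0$ there is a smooth $\phi$, supported in $\supp f$, such that $|\phi|_\infty<\delta$ and $|P(\j+\j_\phi)-P(\j)+f|_p<\delta$.
\end{lemma}

\begin{proof}
Assume $f\not\equiv0$. Since $\bb\neq0$ on $\{f>0\}$, every small disc in this set carries a function $\theta$ with $\gs\theta\ne0$ and $\bb\cdot\gs\theta=0$. By Vitali's covering theorem, there are a finite disjoint union $U$ of such discs and $\chi\in C_c^\infty(U)$, $0\le\chi\le1$, with $\int\chi^2f^p\ge\frac12\int f^p$. On $U$ the vector $\gs\theta^\perp$ is parallel to $\bb$, so $\sigma(\gs\theta)<0$. Put
\[
a=\frac{\chi\sqrt f}{|\sigma(\gs\theta)|^{1/2}|\gs\theta|},\qquad \phi_1=\lambda^{-1/2}a\sin\lambda\theta,\qquad \j_1=\j+\j_{\phi_1}.
\]
By differentiation and by Eq.~\ref{eq:osc},
\begin{align*}
\gs\phi_1&=\lambda^{1/2}a\cos(\lambda\theta)\gs\theta+O(\lambda^{-1/2}),\\
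\gs K\phi_1&=\lambda^{-1/2}\sigma(\gs\theta)\,a\cos(\lambda\theta)\gs\theta+O(\lambda^{-3/2}).
\end{align*}
Let $f_1=f(1-\chi^2\cos^2\lambda\theta)$. Since $\bb\cdot\gs\theta=0$, Eq.~\ref{eq:Pphi} gives
\begin{equation}\label{eq:step}
P(\j_1)-f_1=P(\j)-f+O(\lambda^{-1/2}).
\end{equation}
The function $f_1$ is smooth, $0\le f_1\le f$, and as $\lambda\to\infty$
\[
\int f_1^p\le\int f^p(1-\chi^2\cos^2\lambda\theta)\longrightarrow\int f^p\big(1-\tfrac12\chi^2\big)\le\tfrac34\int f^p .
\]
Also $\bb_1\to\bb$ uniformly. For large $\lambda$, the pair $(\j_1,f_1)$ thus satisfies the hypothesis of the lemma, and $\int f_1^p\le\frac45\int f^p$.

Fix $m$ with $(4/5)^{m/p}|f|_p<\delta/2$ and perform this step $m$ times. Each time, take $\lambda$ so large that the sup norm of the added potential and the $L^p$ norm of the error in Eq.~\ref{eq:step} are below $\delta/(2m)$.
\end{proof}

\subsubsection{Proof: cancelling the pressure on the patch}\label{sec:patch}

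Lemma \ref{lem:corr} acts in one direction only, and only where $\II(\bb)<0$. We remove both restrictions by concentrating the pressure on strips so thin that their own field dominates $\bb$. The sets $C_\pm$ are where these strips end.

\begin{lemma}\label{lem:patch}
Let $\j$ be a current with $\pm\bb\in\Gamma$ on $C_\pm$. For every $\delta>0$ there is a smooth $\phi$, supported in $Q$, such that
\[
|\phi|_\infty<\delta,\qquad |P(\j+\j_\phi)-1_{S\setminus\omega}P(\j)|_p<\delta .
\]
\end{lemma}

\begin{proof}
\emph{Choice of amplitudes.} Take a cutoff $\chi$ supported in $Q$ and equal to $1$ on $\omega$. By Eq.~\ref{eq:osc}, for a large fixed $\lambda$ the functions $\gs t\cdot\gs K(\chi\sin\lambda t)$ and $\gs t\cdot\gs K(\chi\cos\lambda t)$ have no common zero in $\omega$. By Fubini's theorem, for almost every $(c_1,c_2)\in\R^2$, adding the potential $\chi(c_1\sin\lambda t+c_2\cos\lambda t)$ makes $\bb\cdot\gs t\ne0$ almost everywhere in $\omega$. Taking $(c_1,c_2)$ small, we may assume that $\j$ has this property.

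Then $1_\omega P(\j)$ is an $L^p$ limit of functions $a\,\bb\cdot\gs t$ with $a\in C_c^\infty(\omega)$. Let
\[
R_+=(-3,3)\times(-1,1),\qquad R_-=(-5,5)\times(-1,1).
\]
Write $a$ as a difference of two nonnegative functions in $C_c^\infty(\omega)$, and add to them small nonnegative smooth functions that are positive exactly on $R_+$ and $R_-$ respectively. We obtain smooth $a_\pm\ge0$ with $\{a_\pm>0\}=R_\pm$ and
\begin{equation}\label{eq:ampl}
|(a_+-a_-)\,\bb\cdot\gs t-1_\omega P(\j)|_p<\delta/3 .
\end{equation}

\emph{The strips.} For $0<w\le1/8$, let $\rho_w\ge0$ be a smooth $1$-periodic function of mean $1$, supported within distance $w$ of $\mathbb Z$. Let $\eta_w$ be the primitive of $\rho_w-1$ with mean zero. Then $|\eta_w|\le1$, and its Fourier coefficients $\hat\rho_w(l)/(2\pi il)$ have modulus at most $1/(2\pi|l|)$. Define
\[
H_w(\tau)=\sum_{l\ne0}\frac{\hat\rho_w(l)}{2\pi|l|}e^{2\pi il\tau}=(\rho_w*H)(\tau),\qquad H(\tau)=-\frac1\pi\log|2\sin\pi\tau| .
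\]
For a positive integer $N$, let $\tau_\pm=Nt\mp\frac14$ and
\[
\phi'=\frac1N\big(a_+\eta_w(\tau_+)-a_-\eta_w(\tau_-)\big),\qquad \j'=\j+\j_{\phi'} .
\]
Apply Eq.~\ref{eq:osc} with $\lambda=2\pi lN$ to each Fourier mode. The errors sum to at most $CN^{-2}\sum l^{-2}$, so that, \emph{uniformly in} $w$,
\begin{align}
\al'&=\al+\big(a_+\rho_w(\tau_+)-a_-\rho_w(\tau_-)-a_++a_-\big)\gs t+O(N^{-1}),\label{eq:al}\\
\bb'&=\bb+\frac{\sigma(\gs t)}N\big(a_+H_w(\tau_+)-a_-H_w(\tau_-)\big)\gs t+O(N^{-2}).\label{eq:b}
\end{align}
As $H_w$ is bounded in $L^p(0,1)$, we have $|\bb'-\bb|_p\le C/N$. Set
\[
f=\big(a_+\rho_w(\tau_+)-a_-\rho_w(\tau_-)\big)\,\bb'\cdot\gs t .
\]
Eqs.~\ref{eq:ampl} and \ref{eq:al} give
\begin{equation}\label{eq:rest}
|P(\j')-f-1_{S\setminus\omega}P(\j)|_p<\delta/3+C/N,
\end{equation}
with $C$ independent of $w$.

\emph{The field on the strips.} The function $f$ is supported in the two disjoint compact sets $E_\pm=\{x\in\overline{R_\pm}:\mathrm{dist}(\tau_\pm,\mathbb Z)\le w\}$. On $E_\pm$ we have $H_w(\tau_\pm)\ge-\frac1\pi\log(4\pi w)$, whereas $H_w(\tau_\mp)$ is bounded independently of $w$. By Eq.~\ref{eq:b},
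\[
\pm\bb'=\big(\pm\bb+O(N^{-1})\big)+\Lambda a_\pm\gs t\qquad\text{on }E_\pm ,
\]
where $\Lambda=\sigma(\gs t)H_w(\tau_\pm)/N$ tends uniformly to $+\infty$ as $w\to0$ with $N$ fixed.

Fix $N$ so large that $C/N<\delta/3$, $|\phi'|_\infty<\delta/2$, and the bracket belongs to $\Gamma$ on $E_\pm\cap C_\pm$. Since $\Gamma$ is a convex cone containing $\gs t$, we get $\pm\bb'\in\Gamma$ on $E_\pm\cap C_\pm$ as soon as $\Lambda\ge0$.

Because $N$ is an integer, $|t|\le1-1/(8N)$ on $E_\pm$. Hence $E_\pm\setminus C_\pm$ stays in a compact subset of $R_\pm$ independent of $w$, on which $a_\pm$ has a positive lower bound. For small $w$ the term $\Lambda a_\pm\gs t$ dominates there, and again $\pm\bb'\in\Gamma$.

It follows that $f\ge0$ and that $\II(\bb')<0$ on $\supp f$. We conclude from Eq.~\ref{eq:rest} by applying Lemma \ref{lem:corr} to $\j'$ and $f$, with $\delta/3$.
\end{proof}

\subsubsection{Proof: the current outside the patch}\label{sec:outside}

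We now choose the current that carries $G$ and $I$, together with the tangential field $\gs V$ that the control should add.

\begin{lemma}\label{lem:outside}
Let $U\subset S\setminus Q$ be open. Let $\j_*$ be a current and $g$ a smooth function, both compactly supported in $U$. There is a current $\j_1$, compactly supported in $U$ and with the same net currents as $\j_*$, such that for every $\delta>0$ some $V\in C^\infty(S)$ satisfies
\[
|\al_1\cdot(\bb_1+\gs V)-g|_\infty<\delta,\qquad \bb_1+\gs V=\pm\gs t\ \text{ on }C_\pm .
\]
\end{lemma}

\begin{proof}
Take a Morse function and move its critical points into $Q$ by a diffeomorphism. Multiplying by a cutoff, we get $F\in C_c^\infty(U)$ without critical points on $\supp\j_*\cup\supp g$. Thus $|\al_*|+|g|\le C|\gs F|$. For $\j_1=\j_*+(C+1)\j_F$ and $u=g-\al_1\cdot\bb_1$ we then have
\[
\al_1\cdot\gs F\ge|\gs F|^2,\qquad |u|\le C'|\gs F| .
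\]
Let $\varphi_\tau$ be the flow of $\al_1$. The first inequality gives $\int_0^T|\gs F|^2\circ\varphi_\tau\,d\tau\le2|F|_\infty$. The function $V=-\int_0^T(1-\tau/T)\,u\circ\varphi_\tau\,d\tau$ satisfies
\[
\al_1\cdot\gs V-u=-\frac1T\int_0^Tu\circ\varphi_\tau\,d\tau=O(T^{-1/2})
\]
by the Cauchy--Schwarz inequality. This proves the first property.

Near each of the four rectangles of $C_+\cup C_-$, the field $\bb_1$ is a gradient and $\al_1=0$. We can modify $V$ there to obtain the second property without affecting the first.
\end{proof}

\subsubsection{Proof: unique continuation for the Neumann--Poincar\'e operator}\label{sec:ucp}

A double layer on $\omega$ tests only the normal derivative of a harmonic function, and not its full Cauchy data. The usual proof of Runge's theorem therefore does not apply. The next lemma is the substitute.

\begin{lemma}\label{lem:ucp}
Let $S$ be real-analytic and let $\psi$ be a distribution of order at most one on $S$. Let $h$ be smooth near $x_0\in S$, with $h(x_0)=0$ and $\II(\gs h^\perp)\ne0$ at $x_0$. Suppose that on $\{h<0\}$, near $x_0$, $\psi$ vanishes and $K^*\psi$ coincides with a function analytic at $x_0$. Then $\psi=0$ near $x_0$.
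\end{lemma}

\begin{proof}
Take an analytic chart $X$ with $X(0)=x_0$, orthonormal at $0$, whose first axis points along $\gs h$. Replacing the coordinate $y_1$ by $y_1+C|y|^2$, we may assume that $\{h\ge0\}\subset\{y_1\ge y_2^2\}$ near $0$. We have $\II(\partial_2X(0))\ne0$. In this chart we write $x=(z,x_2)$ and $r=z-y_1$.

\emph{Step 1: the logarithmic part of the kernel.} The analytic function $|X(x)-X(y)|^2$ vanishes to second order on the diagonal. Weierstrass preparation in the variable $x_2-y_2$, followed by completing the square, gives
\[
|X(x)-X(y)|^2=E\,W^2,\quad W^2=\zeta^2+\ell^2,\quad \zeta=x_2-y_2-rm,\quad \ell=rc .
\]
Here $E(x,y)$, $m(z,y)$, $c(z,y)$ are holomorphic near $0$ and real for real arguments, with $E(0)=c(0)=1$ and $m(0)=0$. The numerator of $k$ also vanishes to second order on the diagonal $\zeta=\ell=0$. Therefore
\[
k=\frac{A_0\zeta^2+A_1\zeta\ell+A_2\ell^2}{W^3}
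=\frac{A_0}W-A_1\ell\,\partial_\zeta\frac1W+(A_2-A_0)\,\partial_\zeta\frac\zeta W ,
\]
with $A_i$ holomorphic in $(\zeta,z,y)$ and $A_0(0)=\II(\partial_2X(0))/8\pi\ne0$.

Fix $\delta>0$ so small that the $A_i$ are holomorphic for $|\zeta|\le3\delta$ and the hypotheses hold near the segment $\{0\}\times[-\delta,\delta]$. Below, $(z,y)$ ranges over a sufficiently small polydisc $\Pi$ about $0\in\mathbb C^3$. Let $e(z,x_2)$ be any polynomial; $\Pi$ will not depend on $e$. For real $(z,y)$ with $z<y_1$, integration by parts gives
\[
\int_{-\delta}^\delta k\,e\,dx_2\equiv\int_{\zeta_-}^{\zeta_+}f\,\frac{d\zeta}W,\qquad
f=A_0e+\ell\,\partial_\zeta(A_1e)-\zeta\,\partial_\zeta\big((A_2-A_0)e\big).
\]
Here $\zeta_\pm=\pm\delta-y_2-rm$, and $\equiv$ means equality modulo functions holomorphic in $\Pi$. The boundary terms are holomorphic because $W(\zeta_\pm)$ is close to $\delta$.

Put $q=W+\zeta$ and $\tilde q=W-\zeta$, so that $q\tilde q=\ell^2$ and $d\zeta/W=dq/q=-d\tilde q/\tilde q$. Expand $f((q-\tilde q)/2)=\sum f_{mn}q^m\tilde q^n$. The series converges normally for $|q|+|\tilde q|\le4\delta$, which includes the path of integration and the complex values of its endpoints. A term with $m\ne n$ has the primitive $f_{mn}q^m\tilde q^n/(m-n)$, so these terms contribute a holomorphic function. The remaining terms do not depend on $\zeta$, and
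\begin{gather*}
\sum_nf_{nn}\ell^{2n}=\frac1\pi\int_0^\pi f(i\ell\cos\vartheta)\,d\vartheta=:\A e(z,y),\\
\int_{\zeta_-}^{\zeta_+}\frac{d\zeta}W=\log\frac{q(\zeta_+)\tilde q(\zeta_-)}{\ell^2}\equiv-2\log(y_1-z).
\end{gather*}
The first identity follows by averaging over $q=i\ell e^{i\vartheta}$, $\tilde q=-i\ell e^{-i\vartheta}$. We have shown that
\begin{equation}\label{eq:log}
\int_{-\delta}^\delta k\,e\,dx_2\equiv-2\,\A e(z,y)\log(y_1-z).
\end{equation}
The formula for $f$ shows that
\begin{equation}\label{eq:A}
\A e(z,y)=\frac1\pi\int_0^\pi\big[\beta_0\,e(z,y_2+r\nu)+r\beta_1\,\partial_2e(z,y_2+r\nu)\big]d\vartheta ,
\end{equation}
where $\nu=m(z,y)+ic(z,y)\cos\vartheta$. The functions $\nu,\beta_0,\beta_1$ do not depend on $e$. They are holomorphic in $\Pi$ and bounded there with their first derivatives, uniformly in $\vartheta$, and $|\nu|\le2$. At $r=0$, $\beta_0$ equals $\beta(y):=A_0|_{\zeta=r=0}$, which is bounded away from zero.

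\emph{Step 2: the jump across the branch cut.} The support of $\psi$ meets the segment $\{0\}\times[-\delta,\delta]$ at most at $0$. Multiplying $\psi$ by a cutoff equal to $1$ near $0$ therefore changes $K^*\psi$ by a function analytic near the segment. So we may assume that $\supp\psi$ is contained in $\{y_1\ge y_2^2\}$ and in the range of $y$ allowed by $\Pi$.

By hypothesis, $K^*\psi(z,x_2)$, for small $z<0$ and $|x_2|\le\delta$, extends holomorphically to a disc $|z|<\eps_1$. By Eq.~\ref{eq:log}, the function
\[
J(z)=\big\langle\psi,\ \A e(z,y)\log(y_1-z)\big\rangle ,
\]
which is holomorphic for small $z\notin[0,\infty)$, extends holomorphically to that disc. The radius $\eps_1$ does not depend on $e$.

Let $0<\eps<\eps_1$, and suppose that $e$ vanishes on $\{z=\eps\}$. Then $\A e$ is divisible by $z-\eps$. Also $|z-\eps|\le C|z-y_1|$ for $|z|=\eps$ and real $y_1>-\eps/2$. The test function defining $J(z)$ thus stays bounded in $C^1$ near $\supp\psi$, and we may integrate over $|z|=\eps$ inside the pairing. Collapsing the circle onto the cut $[y_1,\eps]$ gives
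\begin{equation}\label{eq:jump}
0=\frac1{2\pi i}\oint J\,dz=\big\langle\psi,\ 1_{y_1<\eps}\,\V e\big\rangle,\qquad \V e(y)=\int_{y_1}^\eps\A e(z,y)\,dz .
\end{equation}
The last test function is $C^1$, because $\V e$ vanishes to second order on $\{y_1=\eps\}$.

\emph{Step 3: inversion of $\V$.} Fix $R\le1$ such that $\Pi$ contains the polydisc of radius $2R$. For $M\ge3$ and $\eps<R$, let
\[
d(y)=R-M|y_1-\eps|-|y_2|,\qquad \mathcal C=\{y\in\mathbb C^2:d(y)>0\}.
\]
Consider the Banach space of holomorphic functions on $\mathcal C$ with $\|e\|=\sup d\,|e|<\infty$. If $y\in\mathcal C$ and $z$ lies on the segment from $y_1$ to $\eps$, then
\[
d(z,y_2+r\nu)\ge d(y)+(M-2)|r|=:d'.
\]
So $\V$ acts on holomorphic functions on $\mathcal C$, continuously for locally uniform convergence. Moreover
\[
\partial_1\V e=-\beta e+\mathcal Re,\qquad \mathcal Re(y)=\int_{y_1}^\eps\partial_{y_1}\A e(z,y)\,dz .
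\]
By Eq.~\ref{eq:A}, $\partial_{y_1}\A e$ involves only $e$, $\partial_2e$ and $r\partial_2^2e$, with bounded coefficients. Cauchy's estimates give $|\partial_2^ne|\le C\|e\|d^{-1-n}$ for $n\le2$. Since $|r|\le d'\le1$, we get $|\partial_{y_1}\A e|\le C\|e\|(d')^{-2}$. Integrating in $|r|$,
\[
\|\mathcal Re\|\le\frac{C}{M-2}\|e\| ,
\]
with $C$ independent of $M$ and $\eps$. Fix $M$ so large that $-\beta+\mathcal R$ is invertible. Then fix $\eps<\eps_1$ with $M\eps+\sqrt\eps<R$, so that $\supp\psi\cap\{y_1\le\eps\}\subset\mathcal C$.

Let $u$ be a polynomial divisible by $(y_1-\eps)^2$, and solve $-\beta e+\mathcal Re=\partial_1u$. Then $\V e=u$, and $e$ vanishes on $\{y_1=\eps\}$. The Taylor polynomials of $e$ at $(\eps,0)$ also vanish there. They converge locally uniformly on the complete Reinhardt domain $\mathcal C$. Applying Eq.~\ref{eq:jump} to them and passing to the limit, we find $\langle\psi,1_{y_1<\eps}u\rangle=0$. Polynomials are locally dense in $C^1$, so $\psi=0$ on $\{y_1<\eps\}$.
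\end{proof}

\subsubsection{Proof: control from the patch}\label{sec:control}

Lemma \ref{lem:ucp} does not cross asymptotic curves, so we must choose with some care the set on which $\bb$ is controlled. Call a compact set $\Sigma\subset S\setminus\overline\omega$ \emph{admissible} if:
\begin{itemize}
\item $S\setminus\Sigma$ is connected;
\item for every nonempty compact $F\subset\Sigma$, there are $x_0\in F$ and a smooth function $h$ such that $h|_F$ has a local minimum at $x_0$ and $\II(\gs h^\perp)\ne0$ at $x_0$.
\end{itemize}

\begin{lemma}\label{lem:runge}
Let $S$ be real-analytic, $\Sigma$ admissible and $Z\subset\R^3\setminus S$ compact. For all $V,\phi_0\in C^\infty(S)$ and $\delta>0$, there is $\phi\in C_c^\infty(\omega)$ with
\[
\sup_\Sigma|\gs K\phi-\gs V|<\delta,\qquad \sup_Z|\nabla\D\phi-\nabla\D\phi_0|<\delta .
\]
\end{lemma}

\begin{proof}
Let $\mu$ be a tangent vector measure on $\Sigma$ and $\mu'$ a vector measure on $Z$, such that
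\[
\int\gs K\phi\cdot d\mu+\int\nabla\D\phi\cdot d\mu'=0\qquad\text{for all }\phi\in C_c^\infty(\omega).
\]
By the Hahn--Banach theorem, it suffices to show that $(\mu,\mu')$ annihilates $(\gs V,\nabla\D\phi_0)$. Define
\[
\langle\psi,f\rangle=\int\gs f\cdot d\mu,\qquad v(x)=-\int\nabla_yk(x,y)\cdot d\mu'(y).
\]
The function $v$ is analytic on all of $S$, and $K^*\psi=v$ on $\omega$. By analyticity, this equality holds on the component $O$ of $S\setminus\supp\psi$ that contains $S\setminus\Sigma$.

Suppose that $F=S\setminus O$ is nonempty, and take $x_0,h$ as in the definition, with $h(x_0)=0$. Near $x_0$ we have $\{h<0\}\subset O$. So $x_0\in\partial O\subset\supp\psi$, which contradicts Lemma \ref{lem:ucp}. Hence $\psi=0$ and $v=0$ on $S$, and the pairing in question is $\langle\psi,V\rangle-\int_Sv\phi_0\,dS=0$.
\end{proof}

\begin{lemma}\label{lem:adm}
Let $S$ be as in Theorem \ref{th:1} and let $\eta>0$. There is an open set $U$, with $\overline U\cap Q=\emptyset$, such that $\Sigma=\overline U\cup C_+\cup C_-$ is admissible, $S\setminus(U\cup Q)$ has area less than $\eta$, and every pair $(G,I)$ is realized by a current compactly supported in $U$.
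\end{lemma}

\begin{proof}
Call a closed disc \emph{good} if some smooth $h$ satisfies $\II(\gs h^\perp)\ne0$ throughout it. All small discs around a non-planar point are good. So are the four rectangles of $C_+\cup C_-$, with $h=t$.

Choose simple closed curves $\gamma_1,\gamma_2$ that meet once, transversally, and avoid $Q$ and the planar points. We may take them analytic, with $\II(\gamma_i')\not\equiv0$. The zeros of $\II(\gamma_i')$ and the crossing point then form a finite set. Surround its points by disjoint good discs $\Delta_l$.

Around any other point of the curves, take coordinates $(u,v)$ and $0<\varrho<1$ with the following properties. In the box $|u|,|v|\le2\varrho$, the set $\gamma_1\cup\gamma_2$ is $\{v=0\}$, and $h=v+u^2$ satisfies $\II(\gs h^\perp)\ne0$. Finitely many of the inner boxes $|u|,|v|<\varrho$, together with the interiors of the $\Delta_l$, cover the curves. Let $T$ be a closed regular neighbourhood of $\gamma_1\cup\gamma_2$, disjoint from $Q$. Take it so thin that it is covered by the same sets, and that $|v|<\varrho^2$ on its intersection with each outer box.

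By Vitali's theorem, finitely many disjoint good discs in $S\setminus(T\cup Q)$ fill this set up to area less than $\eta$. Let $U$ be the interior of the union of $T$ and these discs. Then $S\setminus\Sigma$ is the open disc $S\setminus T$ minus finitely many disjoint closed discs, hence connected. Currents flowing in thin bands along $\gamma_1$ and $\gamma_2$ realize every $(G,I)$.

Finally, let $F\subset\Sigma$ be compact and nonempty. If $F$ meets a component of $\Sigma$ other than $T$, or if $F\subset\bigcup\Delta_l$, we minimize on $F$ the function $h$ of one good disc. Otherwise $F$ meets an inner box, where $v+u^2<2\varrho^2$ on $T$. On the boundary of the outer box, $v+u^2>3\varrho^2$ on $T$. So $v+u^2$ has a local minimum on $F$ inside the outer box.
\end{proof}

\subsubsection{Proof: conclusion}\label{sec:concl}

Take $Q$ and $\eta$ so small that, with $U$ and $\Sigma$ from Lemma \ref{lem:adm}, some $\tilde g\in C_c^\infty(U)$ satisfies $|g-\tilde g|_p<\eps/2$. Lemma \ref{lem:outside}, applied to $\tilde g$, gives a current $\j_1$ supported in $U$ with the net currents of $\j_0$. Write $\j_0=\j_1+\j_{\phi_0}$.

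For $\delta>0$, take $V$ from Lemma \ref{lem:outside}, then $\phi$ from Lemma \ref{lem:runge}, and set $\j_2=\j_1+\j_\phi$. Then $|\B(\j_2)-\B(\j_0)|<\delta$ on $Z$. On $C_\pm$ we have $|\bb_2\mp\gs t|<\delta$, so $\pm\bb_2\in\Gamma$ if $\delta$ is small. Outside $\omega$ we have $\al_2=\al_1$, which is supported in $\Sigma$. Therefore
\[
|P(\j_2)-\tilde g|\le(1+|\al_1|_\infty)\,\delta\qquad\text{on }S\setminus\omega .
\]
Lemma \ref{lem:patch} gives $\j=\j_2+\j_{\phi'}$ with $|\phi'|_\infty<\delta$. Since $\tilde g=0$ on $\omega$, it satisfies $|P(\j)-\tilde g|_p\le C\delta$. As $Z$ is at positive distance from $S$, we also have $|\nabla\D\phi'|\le C\delta$ on $Z$. The constants do not depend on $\delta$, and Theorem \ref{th:1} follows. \qed

\subsection{Theorem: moving the whole force to a small patch}

We turn to the third question. An \emph{analytic arc} is the image of a regular real-analytic curve in $\R^3$.

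\begin{theorem}\label{th:2}
Let $S$ be a smooth torus.
\begin{enumerate}
\item[(a)] Suppose that $S$ contains no analytic arc, and let $D$ be any neighbourhood of a saddle point. Let $\j_0,Z,p,\eps$ be as in Theorem \ref{th:1} and let $g\in C^\infty(S)$. There is a current $\j$, with the same net currents as $\j_0$, that satisfies Eq.~\ref{eq:main} and also
\[
\sup_{S\setminus D}|\L(\j)-g\,\n|<\eps .
\]
\item[(b)] Every elliptic point of $S$ has a neighbourhood $D$ such that, for some $C$ and all currents,
\[
\int_{\R^3}|\B(\j)|^2\le C\Big(\int_D|P(\j)|\,dS+\int_{S\setminus D}|\L(\j)|\,dS\Big).
\]
\item[(c)] The tori without analytic arcs form a residual set of embeddings, for the $C^\infty$ topology.
\end{enumerate}
\end{theorem}

For $g=0$, part (a) leaves essentially only a tangential load on $D$. Part (b) shows that this is impossible near an elliptic point, as soon as $\B(\j_0)$ is nonzero somewhere in the interior of $Z$.

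\subsubsection{Proof: saddle points}

Here the patch controls the normal component of the field as well.

\begin{lemma}\label{lem:runge2}
Suppose that $\omega$ contains no analytic arc. Let $\Sigma\subset S\setminus\overline\omega$ and $Z\subset\R^3\setminus S$ be compact. For all $f\in C^\infty(\R^3)$, $\phi_0\in C^\infty(S)$ and $\delta>0$, there is $\phi\in C_c^\infty(\omega)$ with
\[
\sup_\Sigma|\nabla\D\phi-\nabla f|<\delta,\qquad\sup_Z|\nabla\D\phi-\nabla\D\phi_0|<\delta .
\]
\end{lemma}

\begin{proof}
Let $\mu,\mu'$ be vector measures on $\Sigma,Z$ whose sum annihilates $\nabla\D\phi$ for all $\phi\in C_c^\infty(\omega)$. The function
\[
v(x)=\int\nabla_y\frac1{4\pi|x-y|}\cdot d(\mu+\mu')(y)
\]
is locally integrable, is harmonic off $\Sigma\cup Z$, and satisfies $\partial_\n v=0$ on $\omega$. If $\nabla v\ne0$ at a point of $\omega$, the integral curve of $\nabla v$ through that point gives an analytic arc in $\omega$. Hence $\nabla v=0$ on $\omega$.

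Let $\mathcal N$ be a tubular neighbourhood of $S$ disjoint from $Z$. By uniqueness in the Cauchy problem, $v$ is constant on the connected set $\mathcal N\setminus\Sigma$. Since $\Sigma$ has zero volume, $\dive\mu=\Delta v=0$ in $\mathcal N$. Thus $\mu$ annihilates $\nabla f$ and contributes nothing to $v$. The potential of $\mu'$ is then constant on $\mathcal N$, so $\mu'$ annihilates $\nabla\D\phi_0$. We conclude by the Hahn--Banach theorem.
\end{proof}

Choose $Q$ in the interior of $D$. Take it small enough that some smooth $\tilde g$ vanishes near $Q$, equals $g$ outside $D$, and satisfies $|g-\tilde g|_p<\eps/2$. As $\al_0$ is a gradient near $Q$, some current with the net currents of $\j_0$ vanishes near $Q$. Lemma \ref{lem:outside} with $U=S\setminus Q$ then gives $\j_1$ and $V$.

Choose $f$ with $f=V$ and $\partial_\n f=-\bar\B_1\cdot\n$ on $S$. We repeat Sec.~\ref{sec:concl}, using Lemma \ref{lem:runge2} on $\Sigma=\supp\j_1\cup C_+\cup C_-$, and obtain Eq.~\ref{eq:main}.

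The last potential $\phi'$ is supported in $Q$ and bounded by $\delta$, so its field is $O(\delta)$ on $\supp\j_1$. Hence $\bar\B=\bb_1+\gs V+O(\delta)$ on $\supp\j_1$. Outside $Q$ we have $\j=\j_1$, and Eq.~\ref{eq:L} gives $\L(\j)=\tilde g\,\n+O(\delta)$ there. This proves (a).

\subsubsection{Proof: elliptic points}

The Maxwell stress $\mathsf T=\B\otimes\B-\frac12|\B|^2\,\mathrm{Id}$ is divergence-free off $S$, and $(\mathsf T^+-\mathsf T^-)\n=\L$ by Eq.~\ref{eq:L}. Since $\B=O(|x|^{-2})$ at infinity, every smooth vector field $Y$ with bounded derivative satisfies the classical virial identity
\begin{equation}\label{eq:virial}
\int_S\L\cdot Y\,dS=\int_{\R^3}\Big(\tfrac12|\B|^2\dive Y-\B\cdot(\nabla Y)\B\Big).
\end{equation}
Let $x_0$ be elliptic. Let $d$ be the signed distance to $S$, with the sign for which $\nabla^2d(x_0)$ has eigenvalues $\kappa_1\ge\kappa_2>0$ and $0$. The field $Y_1=(1+\kappa_1d)\nabla d$ is normal to $S$. Its derivative $A$ at $x_0$ is symmetric with eigenvalues $\kappa_1,\kappa_2,\kappa_1$, so
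\[
\tfrac12(\mathrm{tr}A)\,\mathrm{Id}-A\ge\tfrac12\kappa_2\,\mathrm{Id}.
\]
Let $Y_0$ be the affine Taylor polynomial of $Y_1$ at $x_0$, and let $\chi\in C_c^\infty(\R^3)$ equal $1$ on the unit ball. The field
\[
Y=Y_0+\chi\big((x-x_0)/\varrho\big)(Y_1-Y_0)
\]
satisfies $\nabla Y=A+O(\varrho)$ on $\R^3$, and is normal to $S$ on $D=S\cap\{|x-x_0|<\varrho\}$. For small $\varrho$, the right-hand side of Eq.~\ref{eq:virial} is at least $\frac14\kappa_2\int|\B|^2$. This proves (b).

\begin{remark}
With $Y=x-x_0$, Eq.~\ref{eq:virial} reads $\int_S\L\cdot(x-x_0)\,dS=\frac12\int|\B|^2$. So the tangential load left in part (a) cannot be removed, and its $L^1$ norm must grow at least like $1/\mathrm{diam}\,D$. On a round sphere centred at $x_0$, the same identity involves only $P$. Theorem \ref{th:1} therefore has no analogue on the round sphere.
\end{remark}

\subsubsection{Proof: genericity}

For a positive integer $m$, let $\mathcal F_m$ be the family of holomorphic maps $\gamma$ from the unit disc to $\mathbb C^3$ that are real on $(-1,1)$ and satisfy $|\gamma|\le m$, $|\gamma'(0)|\ge1/m$. Every analytic arc contains $\gamma((-1,1))$ for some $m$ and some $\gamma\in\mathcal F_m$. By Montel's theorem, the embeddings whose image contains such a curve, for a fixed $m$, form a closed set. It remains to show that this set has empty interior.

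A finite union of closed nowhere dense sets is nowhere dense. So we may require in addition that $\gamma(0)$ lie in the image of a fixed closed disc, near which the surface is a graph $z=f(x)$, $x\in\R^2$. Let $q(x)=\sin x_1+2\sin x_2$, which is constant on no straight line. Add to $f$ the function $\lambda^{-n}q(\lambda x)$, multiplied by a cutoff equal to $1$ near the disc. Here $n\ge2$ is arbitrary, and the perturbation tends to zero in $C^{n-1}$ as $\lambda\to\infty$.

Suppose that, for arbitrarily large $\lambda$, the perturbed surface contains such a curve $(x_\lambda,z_\lambda)\in\mathcal F_m$. Near $u=0$, the function
\[
\lambda^{-n}q(\lambda x_\lambda(u))=z_\lambda(u)-f(x_\lambda(u))
\]
has derivatives bounded independently of $\lambda$. Hence the derivative of order $n+1$ of $u\mapsto q(\lambda x_\lambda(u/\lambda))$ is $O(1/\lambda)$. Along a subsequence, these functions converge to $q(x_*+uv)$, where $v=\lim x_\lambda'(0)$. We have $v\neq0$ because $|z_\lambda'(0)|\le C|x_\lambda'(0)|$. The limit is a bounded polynomial in $u$, hence constant. This contradicts the choice of $q$, and completes the proof of Theorem \ref{th:2}. \qed

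\section{Consequences for cost functions}\label{sec:costs}

Let $S_P$ be a plasma boundary disjoint from $S$, with normal $\n_P$, and let $\chi_B^2=\int_{S_P}(\B\cdot\n_P)^2dS$ be the field accuracy objective. Restricting the integral force cost of \cite{RV} to the normal component leads to
\[
\chi^2=\chi_B^2+\gamma\int_S|\L(\j)\cdot\n|^p\,dS,\qquad \gamma>0,\quad 1\le p<\infty .
\]

\begin{corollary}
Let $S$ be as in Theorem \ref{th:1} or Theorem \ref{th:2}(a), and fix the net currents. Then $\inf\chi^2=\inf\chi_B^2$ for every weight $\gamma$. If the current potential is restricted to $N$ Fourier harmonics in each direction, the infimum of $\chi^2$ converges to this value as $N\to\infty$. In the setting of Theorem \ref{th:2}(a), both statements remain true after adding $\int_Sw|\L(\j)|^pdS$, for any bounded weight $w\ge0$ that vanishes near a saddle point.
\end{corollary}

\begin{proof}
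Apply the theorems with $g=0$ and $Z=S_P$ to a current that nearly minimizes $\chi_B^2$. The statement on harmonics follows because trigonometric polynomials are dense in $C^\infty(S)$, and all the costs are continuous in that topology.
\end{proof}

Thus a trade-off observed numerically between field accuracy and mean-square pressure comes from the truncation or from the other penalties. It is not imposed by the target field.

The target need not be given as the field of a current. Suppose that the plasma domain is a solid torus that winds once inside the solid torus bounded by $S$. Then the fields $\B(\j_0)$ are $L^2$-dense among the square-integrable, curl-free and divergence-free fields on that domain \cite[Theorem 1.1]{Gerner}. Every such field is therefore a limit of fields of currents whose pressures tend to zero in $L^p$.

\section{Summary, conclusions and future work}\label{sec:end}

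We have proved that the magnetic field and the normal Laplace force of a current-sheet can be prescribed independently, up to arbitrarily small errors, with the CWS and the net currents held fixed. This holds on analytic tori with finitely many planar points and on generic smooth tori. It holds for every finite exponent $p$, and fails for $p=\infty$. On generic tori, the load required by the virial theorem can be confined, as a tangential load, to any neighbourhood of a saddle point, but not to a small neighbourhood of an elliptic point.

The results are qualitative. The proofs give no bound on the current in the patch, and the currents constructed are not proposed as coils. For design, the conclusion is that an integral penalty on the pressure should be accompanied by a penalty on the current or on the tangential force, including in the saddle-shaped regions of the CWS.

Several questions remain open. Remark \ref{rmk:infty} does not decide whether the \emph{peak} pressure can be made small, so the barrier cost of \cite{RV} is not covered. We do not know whether Theorem \ref{th:1} holds on every smooth torus, nor on which analytic tori Theorem \ref{th:2}(a) holds. Finally, it would be useful to know how fast the current must grow as the pressure is reduced.

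\end{document}
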